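\documentclass[aps,pre,preprint,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\def\EXPECT#1{\langle #1 \rangle}
\def\KET#1{\vert{#1}\rangle}
\def\PROB{{\mathbf P}}
\def\offsum{\sideset{}{'}\sum}

\begin{document}

\title{Faster Convergence of the Random-Vector Method\\
for Matrices with a Compressible Pauli Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hams and De Raedt proved that $S$ random vectors give the normalized trace of a
$D\times D$ matrix with an error proportional to $(SD)^{-1/2}$.
We show that vectors with a random quadratic phase obey a stronger inequality when
$D$ and $S$ are powers of the same prime. If an arbitrary matrix is expanded in
(generalized) Pauli strings, its $K$ largest terms contribute no error at all with
probability at least $1-K/SD$, although the algorithm does not know which terms they are.
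If the expansion coefficients have bounded $\ell^p$ norm, $0<p\le2$, the error at fixed
confidence is ${\cal O}((SD)^{-1/p})$. For a fixed prime and $S\le D/2$, no algorithm
that uses $S$ matrix-vector products, adaptive or not, has a better rate.
For spin-1/2 systems, $p=1$ and $S\le D/64$, every basis-independent algorithm,
including Hutch++ and XTrace with Gaussian vectors, has a worst-case error of order at
least $(SD)^{-1/2}$, whereas the present method reaches $(SD)^{-1}$.
For $L$ spins with few-body interactions and a Hamiltonian of norm ${\cal O}(L)$,
the exponent of $D$ exceeds $1/2$ for the partition function at sufficiently high
temperature and for the density of states broadened over an energy of order $\sqrt L$.
The memory requirement remains linear in $D$.
\end{abstract}
\maketitle

\section{Introduction}

The density of states (DOS) and the thermodynamics of a quantum system with
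Hamiltonian $H$ follow from the traces of $e^{-i\tau H}$ and $e^{-\beta H}$.
Such a matrix $A$ can often be applied to a vector in a time that is nearly linear in
the dimension $D$. Adding up its diagonal elements takes $D$ of these products,
which is out of reach for large systems.

The usual remedy is to average $\EXPECT{\psi|A\psi}$ over a small number $S$ of random
vectors~\cite{Alben,Girard,Hutchinson}. For independent vectors, uniform on the
complex unit sphere, Hams and De Raedt~\cite{HD} proved that this average $t_0$
estimates $a_0=D^{-1}\Tr A$ with mean square error
\begin{align}\label{eq:HD}
E\left(|t_0-a_0|^2\right)=\frac{D\Tr A^\dagger A-|\Tr A|^2}{SD^2(D+1)} .
\end{align}
Thus the error is the spread of the spectrum (for normal $A$) divided by about
$\sqrt{SD}$. From Eq.~(\ref{eq:HD}) they obtained a bound on the probability of a
large error.

This result has since been sharpened in several ways. Random-phase vectors remove the
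contribution of the diagonal of $A$~\cite{IE}, orthogonal vectors reduce the variance
slightly~\cite{WWZ}, and the probability of a large error is known to decay
exponentially~\cite{AT,CK}. The main advance has been deflation. Hutch++~\cite{Hutchpp}
and its successors Nystr\"om++ and XTrace~\cite{PCK,XTrace} remove the contribution of
the largest singular values, of order $S$ in number. For positive matrices this gives a
relative error ${\cal O}(1/S)$, which is optimal in the worst
case~\cite{Hutchpp,JPWZ,WZZ}. Reference~\cite{EKN} is a recent review.
None of these bounds improves the power of $D$ for a matrix such as $e^{-i\tau H}$,
whose singular values are all equal. Probing methods~\cite{BKS,SLO} use a different
kind of structure. They cancel the elements on a prescribed set of diagonals, again of
order $S$ in number.

In this paper we show that $S$ vectors can cancel of order $SD$ terms of the expansion
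of $A$ in Pauli strings, and that it is not necessary to know which terms are large.
Only the distribution of the vectors has to be changed. We assume that $D$ and $S$ are
powers of a prime $q$. The resulting inequality, Eq.~(\ref{eq:main}) below, holds for
every matrix, and for $S\ge2$ it improves the inequality of Ref.~\cite{HD} term by term.
It changes the rate of convergence if the Pauli expansion is compressible. For instance,
if the coefficients have a bounded absolute sum, the error drops from order
$1/\sqrt{SD}$ to order $1/SD$.

The ingredients are known. Vectors of the kind we use (mutually unbiased bases,
stabilizer states and stabilizer codes) have served to estimate traces and norms, with
an analysis based on the variance~\cite{FORF,BBCCGH,BCGW}. The gain found here cannot be
seen in the variance. Treating large coefficients by a collision probability and small
ones by their second moment, followed by a median, is the idea of
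CountSketch~\cite{CCF}. It also underlies median rules for numerical
integration~\cite{PO,GL}, and Pauli strings have been hashed with stabilizer groups to
learn sparse noise channels~\cite{HYF}. A matrix with few terms in the time-frequency
version of the expansion can even be reconstructed from one product~\cite{PRT,KMR}, but
that loses logarithmic factors and requires an optimization over $D^2$ unknowns.
To our knowledge, the error bounds for the trace given here, their optimality, and the
separation from basis-independent methods are new.

Section~\ref{sec:theory} defines the vectors and derives the main inequality.
In Section~\ref{sec:errors} we obtain bounds on the mean square error and combine the
method with deflation. Section~\ref{sec:lower} gives lower bounds on the error of other
algorithms. Applications to the real-time and imaginary-time methods are the subject of
Section~\ref{sec:models}, and Section~\ref{sec:conclusions} contains the conclusions.
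The longer proofs are in the appendices.

\section{Theory}\label{sec:theory}

Let $q$ be a prime, $D=q^L$ and $\omega=e^{2\pi i/q}$. We label the basis states by
$x\in V={\mathbb Z}_q^L$ and define the generalized Pauli strings by
\begin{align}
W_\alpha\KET{x}=\omega^{v\cdot x}\KET{x+u},\qquad \alpha=(u,v)\in V\times V .
\end{align}
For $q=2$ these are, up to phases, the products of Pauli matrices of $L$ spins.
For $L=1$ they are the translations in position and momentum of a particle on a ring.
Since $\Tr W_\alpha^\dagger W_{\alpha'}=D\,\delta_{\alpha,\alpha'}$, every matrix has
an expansion
\begin{align}
A=\sum_\alpha a_\alpha W_\alpha,\qquad a_0=\frac{\Tr A}{D},\qquad
\sum_\alpha|a_\alpha|^2=\frac{\Vert A\Vert_E^2}{D},
\end{align}
where $\Vert A\Vert_E^2=\Tr A^\dagger A$. We write $\Vert A\Vert$ for the operator norm.
In this notation the inequality of Hams and De Raedt reads
\begin{align}\label{eq:HDtail}
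\PROB(|t_0-a_0|>y)\le\frac{1}{S(D+1)}\sum_{\alpha\ne0}\frac{|a_\alpha|^2}{y^2}.
\end{align}

The terms with $u=0$ make up the diagonal of $A$. We call the other terms off-diagonal
and indicate a sum over them by a prime. For $0<p\le2$ we put
\begin{align}
N_p=\Big(\offsum_\alpha|a_\alpha|^p\Big)^{1/p},\qquad
\sigma_K=\min_{|{\cal T}|\le K}\Big(\offsum_{\alpha\notin{\cal T}}|a_\alpha|^2\Big)^{1/2}.
\end{align}
Thus $\sigma_K$ is what remains of $N_2$ after the $\lfloor K\rfloor$ largest
off-diagonal terms have been deleted.

Let $S=q^s\le D$. We draw three objects, independently and uniformly: a symmetric
$L\times L$ matrix $M$ with elements in $\{0,\ldots,q-1\}$, a vector $b\in V$, and a
linear subspace ${\cal C}\subset V$ with $S$ elements. With $\zeta=-e^{i\pi/q}$ we define
\begin{align}\label{eq:vectors}
\KET{\psi_c}=\frac{1}{\sqrt D}\sum_{x\in V}\zeta^{x\cdot Mx}\,\omega^{(b+c)\cdot x}\KET{x},
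\qquad c\in{\cal C},
\end{align}
where $x\cdot Mx$ is computed in integer arithmetic. The estimator is
\begin{align}\label{eq:t}
t=\frac1S\sum_{c\in{\cal C}}\EXPECT{\psi_c|A\psi_c}=\sum_\alpha a_\alpha\xi_\alpha,
\qquad
\xi_\alpha=\frac1S\sum_{c\in{\cal C}}\EXPECT{\psi_c|W_\alpha\psi_c}.
\end{align}
One run of the algorithm therefore goes as follows:
\begin{enumerate}
\item Draw $M$, $b$ and a basis of ${\cal C}$.
\item For each $c\in{\cal C}$ in turn, generate $\KET{\psi_c}$ and compute
$\EXPECT{\psi_c|A\psi_c}$.
\item Return the average of these $S$ numbers.
\end{enumerate}
Generating a vector takes at most ${\cal O}(DL^2)$ operations, and the vectors need not
be kept. The coefficients $a_\alpha$ appear in the analysis only.

In Appendix~\ref{app:expect} we show that $\xi_0=1$, that the other diagonal
$\xi_\alpha$ vanish, and that for off-diagonal labels
\begin{align}\label{eq:xi}
E(\xi_\alpha)=0,\qquad
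E(\xi^{\phantom{*}}_\alpha\xi_{\alpha'}^*)=\kappa\,\delta_{\alpha,\alpha'},\qquad
\PROB(\xi_\alpha\ne0)=\kappa,
\end{align}
where
\begin{align}
\kappa=\frac{D-S}{SD(D-1)}\le\frac{1}{SD}.
\end{align}
The last property in Eq.~(\ref{eq:xi}) is the one that matters. With uniformly
distributed vectors every Pauli string has an average of order $1/\sqrt{SD}$.
With the vectors~(\ref{eq:vectors}) the same second moment is carried by a rare event,
and otherwise the average is exactly zero. This leads to our main result.

\medskip\noindent
{\sl Let $D=q^L$ and $S=q^s\le D$. For every $D\times D$ matrix $A$ the estimator $t$
has mean $a_0$ and variance $\kappa N_2^2$, and for all $y>0$}
\begin{align}\label{eq:main}
\PROB(|t-a_0|>y)\le\kappa\offsum_\alpha\min\left(1,\frac{|a_\alpha|^2}{y^2}\right).
\end{align}

The mean and the variance follow at once from Eqs.~(\ref{eq:t}) and~(\ref{eq:xi}).
To prove the inequality, let ${\cal T}$ be any set of off-diagonal labels. Except with
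probability $\kappa|{\cal T}|$, all $\xi_\alpha$ with $\alpha\in{\cal T}$ vanish.
In that case $t-a_0$ equals $\sum'_{\alpha\notin{\cal T}}a_\alpha\xi_\alpha$.
Markov's inequality, applied to the squared modulus of this sum without any
conditioning, gives
\begin{align}\label{eq:split}
\PROB(|t-a_0|>y)\le\kappa|{\cal T}|
+\frac{\kappa}{y^2}\offsum_{\alpha\notin{\cal T}}|a_\alpha|^2 .
\end{align}
Taking for ${\cal T}$ the off-diagonal labels with $|a_\alpha|>y$ proves
Eq.~(\ref{eq:main}).

For $S\ge2$ we have $\kappa\le1/[S(D+1)]$. Hence the variance never exceeds
Eq.~(\ref{eq:HD}), and each term of Eq.~(\ref{eq:main}) is at most the corresponding
term of Eq.~(\ref{eq:HDtail}). For $S=1$ the same holds up to a factor $1+1/D$.

We draw three conclusions. First, if $A$ has at most $K$ off-diagonal terms, then
\begin{align}\label{eq:exact}
\PROB(t=a_0)\ge1-\frac{K}{SD}.
\end{align}
Second, taking for ${\cal T}$ the $\lfloor\delta SD\rfloor$ largest terms, we find for
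every matrix and every $\delta>0$ that
\begin{align}\label{eq:tail}
\PROB\left(|t-a_0|>\frac{\sigma_{\delta SD}}{\sqrt{\delta SD}}\right)\le2\delta .
\end{align}
In words, the error of the best truncation of $A$ to $\delta SD$ Pauli strings is
multiplied by the small factor of the random-vector method.
Third, since $\min(1,z^2)\le z^p$ for $z\ge0$ and $0<p\le2$,
\begin{align}\label{eq:lp}
\PROB\left(|t-a_0|>\frac{N_p}{(\delta SD)^{1/p}}\right)\le\delta .
\end{align}
The case $p=2$ is the rate of Ref.~\cite{HD}. The algorithm does not depend on $p$, so
the best $p$ may be chosen separately for each matrix.

\section{Error Analysis}\label{sec:errors}

\subsection{Median of several runs}

A single run occasionally makes a large error, and these events dominate its variance.
No linear estimator with vectors chosen in advance can have a substantially smaller
variance on all Pauli strings. Indeed, such an estimator has the form $\Tr XA$ with $X$
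of rank at most $S$, and $\Tr X=1$ if it is exact for the unit matrix. Then
$\sum_\alpha|\Tr XW_\alpha|^2=D\Vert X\Vert_E^2\ge D/S$, so the mean square error is at
least $(D/S-1)/(D^2-1)$ for some $A=W_\alpha$.

The rare events are removed by taking a median. We perform $2m-1$ independent runs of
$S$ vectors each and denote by $\tilde t$ the median of the results, taken separately
for the real and the imaginary part. In Appendix~\ref{app:upper} we prove the following.

\medskip\noindent
{\sl For every matrix $A$ and every $m\ge1$,}
\begin{align}\label{eq:median}
\PROB\left(|\tilde t-a_0|>\frac{8\,\sigma_{SD/32}}{\sqrt{SD}}\right)\le4^{-m}.
\end{align}
{\sl If $0<p\le2$ and $mp\ge3$, then}
\begin{align}\label{eq:rms}
\sqrt{E\left(|\tilde t-a_0|^2\right)}\le\sqrt6\left(\frac{4}{SD}\right)^{1/p}N_p .
\end{align}

In particular the median of five runs has a root-mean-square error of at most
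$10N_1/SD$. The improvement thus also holds in the measure of error used in
Eq.~(\ref{eq:HD}).

\subsection{Combination with deflation}

A matrix may be close to one of low rank without having a compressible Pauli expansion.
It is not necessary to know beforehand which is the case, because we can use Hutch++
to compute a confidence region and move $t$ to the nearest point of that region.
Let $A_S$ denote a best approximation of $A$ of rank $S$.

\medskip\noindent
{\sl For $S=q^s\le D/2$ there is an estimator $t^*$ that uses at most $6S$ products with
$A$ and satisfies, for every $A$ and with probability at least $0.95$,}
\begin{align}\label{eq:hybrid}
|t^*-a_0|\le\frac{C}{\sqrt{SD}}
\min\left(\sigma_{SD/100},\;\frac{\Vert A-A_S\Vert_E}{\sqrt D}\right),
\end{align}
{\sl where $C$ is an absolute constant.}

\medskip
The second entry of the minimum is the bound for Hutch++~\cite{Hutchpp}. Up to constant
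factors, therefore, that bound is retained for every matrix. Like Hutch++, this
estimator stores ${\cal O}(S)$ vectors. The proof is in Appendix~\ref{app:upper}.

\section{Accuracy of Other Algorithms}\label{sec:lower}

We now consider arbitrary randomized algorithms that obtain their information about $A$
from $S$ matrix-vector products. They see the complete vectors $A\KET{\psi}$, may choose
each $\KET{\psi}$ in the light of the previous answers, and may process the data in any
way. In this section $S$ is any positive integer. The matrices in the two statements
below are Hermitian, so access to $A^\dagger$ does not help. The proofs are in
Appendix~\ref{app:lower}.

\subsection{General algorithms}

According to Eq.~(\ref{eq:exact}) a matrix with much fewer than $SD$ terms is usually
treated exactly. Beyond $SD$ terms the square-root law returns, for any algorithm.

\medskip\noindent
{\sl Let $K$ be an even power of $q$ with $SD<K\le D^2$, and let $\varrho>0$. For every
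algorithm that uses $S$ products there is a Hermitian matrix with at most $K$ terms and
$N_2\le\varrho$ for which its output $\hat t$ satisfies}
\begin{align}\label{eq:lower}
\PROB\left(|\hat t-a_0|>\frac{\varrho}{16}\sqrt{\frac1{SD}-\frac1K}\right)>\frac23 .
\end{align}

If $S\le D/2$ we can choose $K$ such that $2SD\le K<2q^2SD$. With
$\varrho=K^{1/2-1/p}$, H\"older's inequality gives $N_p\le1$, and the error in
Eq.~(\ref{eq:lower}) is at least
\begin{align}
\frac1{16}\,(2q^2SD)^{-1/p}.
\end{align}
For fixed $q$, $p$ and $\delta$, the bound~(\ref{eq:lp}) is therefore optimal up to a
constant factor. So is Eq.~(\ref{eq:rms}), for fixed $m$ and $(2m-1)S\le D/2$.

The conclusion is not restricted to power laws. Let $\lambda_K$ be any positive
non-increasing function of $K$, and consider the matrices with $\sigma_K\le\lambda_K$
for all $K$. On this class Eq.~(\ref{eq:tail}) guarantees an error of at most
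$\sqrt6\,\lambda_{SD/6}/\sqrt{SD}$ with probability $2/3$. On the other hand,
Eq.~(\ref{eq:lower}) with $\varrho=\lambda_K$ shows that any algorithm errs by more than
$\lambda_{2q^2SD}/(23\sqrt{SD})$, with probability $2/3$, on some member of the class.
The single estimator $t$ is thus optimal on all these classes, up to constant factors in
the error and in the number of vectors.

\subsection{Basis-independent algorithms}

We call an algorithm basis independent if its output has the same distribution for $A$
and $UAU^\dagger$, for every unitary $U$. This applies to the method of Ref.~\cite{HD},
and to Hutch++, Nystr\"om++, XTrace and Lanczos methods when their random vectors are
Gaussian or uniform on the sphere. For algorithms that work with real matrices and real
vectors we require the property for orthogonal $U$ only.

\medskip\noindent
{\sl Let $q=2$ and $S\le D/64$. For every basis-independent algorithm that uses $S$
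products there is a real orthogonal projector $A$ with $N_1\le3/2$ for which}
\begin{align}\label{eq:invariant}
\PROB\left(|\hat t-a_0|>\frac{1}{32\sqrt{SD}}\right)>\frac25 .
\end{align}

On all matrices with $N_1\le3/2$, the median of five runs has a root-mean-square error
of at most $15/SD$. Hence the quadratic gain cannot be obtained from any refinement of
deflation that is basis independent.

\section{Application to Model Systems}\label{sec:models}

In this section we consider statistical errors only. The error due to the numerical time
evolution is a separate matter, for which we refer to Ref.~\cite{HD}.

\subsection{Spin-1/2 models}

Let $q=2$, and let $H$ be a Hermitian sum of terms that each act on at most $k$ of the
$L$ spins, with $\Vert H\Vert\le gL$. Nothing is assumed about the geometry or the range
of the interactions. Let ${\cal T}$ be the set of off-diagonal strings that act on at
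most $L/6$ spins. We count them as in the Gilbert-Varshamov bound for quantum
codes~\cite{CRSS}:
\begin{align}
|{\cal T}|\le\sum_{w=0}^L\binom Lw3^w\,15^{L/6-w}
=\left(\tfrac65\,15^{1/6}\right)^L\le D^{0.92}.
\end{align}
Put $n=\lfloor L/6k\rfloor$. All off-diagonal terms of $H,H^2,\ldots,H^n$ belong to
${\cal T}$. With probability at least $1-D^{-0.08}$, even a single
vector~(\ref{eq:vectors}) therefore gives the first $n$ moments of the DOS exactly, for
all such Hamiltonians at once.

For a function $f$, let $\Delta_n(f)$ be the minimum of $\Vert f(H)-P(H)\Vert$ over the
polynomials $P$ of degree at most $n$. The off-diagonal coefficients of $f(H)$ outside
${\cal T}$ equal those of $f(H)-P(H)$, so the sum of their squared moduli is at most
$\Delta_n(f)^2$. Equation~(\ref{eq:split}) with $A=f(H)$ then yields
\begin{align}\label{eq:local}
\PROB\left(|t-a_0|>\frac{\Delta_n(f)}{\sqrt{\delta SD}}\right)\le\delta+D^{-0.08}.
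\end{align}
In Eq.~(\ref{eq:HD}) the place of $\Delta_n(f)$ is taken by the standard deviation of $f$
over the spectrum, which measures how well $f$ is approximated by a constant.

We need $\Delta_n$ for $f(x)=e^{-zx}$ with complex $z$. Suppose that
$6ekg|z|\le\theta<1$. Every integer $j>n$ exceeds $L/6k$, so truncation of the Taylor
series gives
\begin{align}\label{eq:taylor}
\Delta_n(f)\le\sum_{j>n}\frac{(|z|gL)^j}{j!}
\le\left(\frac\theta e\right)^{L/6k}\exp\left(\frac{e|z|gL}{\theta}\right)
\le\theta^{L/6k}.
\end{align}

\subsection{Real-time method}

With a Gaussian window, the real-time method computes the DOS at energy $\epsilon$,
broadened over a width $\eta$. Apart from normalization this is the trace of $f(H)$ with
$f(x)=\exp[-(x-\epsilon)^2/2\eta^2]$. This function is the average of
$e^{i\tau(\epsilon-x)}$ over a Gaussian variable $\tau$ of mean zero and variance
$\eta^{-2}$. We apply Eq.~(\ref{eq:taylor}) for $|\tau|\le\theta/6ekg$ and discard the
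other values of $\tau$. For every $\epsilon$ and every $0<\theta<1$ this gives
\begin{align}
\Delta_n(f)\le\theta^{L/6k}+2\exp\left(-\frac{\eta^2\theta^2}{72e^2k^2g^2}\right).
\end{align}
Let $k$, $g$ and $\eta_0>0$ be fixed. If $\eta\ge\eta_0\sqrt L$, we take $\theta=1/2$ and
find from Eq.~(\ref{eq:local}) that the error at fixed confidence is
${\cal O}(S^{-1/2}D^{-1/2-\gamma})$, with $\gamma>0$ depending on $k$, $g$ and $\eta_0$
only. For short-range models the width of the DOS is itself of order $\sqrt L$, so this
covers a resolution equal to any fixed fraction of that width.
If $\eta\ge\eta_0L$, the choice $\theta=L^{-1/4}$ shows that the error vanishes faster
than any power of $D$.

\subsection{Imaginary-time method}

Let $A=e^{-\beta H}$, $Z=\Tr A$, and choose the zero of energy such that $\Tr H=0$.
By convexity $Z\ge D$, so a bound on $|t-a_0|$ also bounds the relative error of $Z$.

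For comparison we first consider uniformly distributed vectors. Let $E_j$ be the
eigenvalues of $H$ and $w_j=De^{-\beta E_j}/Z$. The thermal energy is
$E_\beta=D^{-1}\sum_jE_j(w_j-1)$, and by Eq.~(\ref{eq:HD}) the relative variance of $t_0$
is $D^{-1}\sum_j(w_j-1)^2/[S(D+1)]$. By the Cauchy-Schwarz inequality the relative
root-mean-square error is at least $|E_\beta|/[gL\sqrt{S(D+1)}]$. Whenever the energy is
extensive, it does not decrease faster than $D^{-1/2}$.

With the vectors~(\ref{eq:vectors}) and $\beta<1/6ekg$, Eqs.~(\ref{eq:local})
and~(\ref{eq:taylor}) bound the relative error by
\begin{align}
\frac{D^{-1/2-\gamma}}{\sqrt{\delta S}},\qquad
\gamma=\frac1{6k}\log_2\frac{1}{6ekg\beta},
\end{align}
with probability at least $1-\delta-D^{-0.08}$. The exponent grows without bound as the
temperature increases.

Equation~(\ref{eq:rms}) often reaches lower temperatures. Let $\Lambda$ be the absolute
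sum of all Pauli coefficients of $H$. A product of strings is a string times a phase, so
$N_1\le e^{\beta\Lambda}$ for $A=e^{-\beta H}$. The XY chain, the Ising chain in a
transverse field and the mean-field model, with the parameters used in Ref.~\cite{HD},
all have $\Lambda\le2L$. For these models the median of five runs satisfies
\begin{align}
\frac{\sqrt{E(|D\tilde t-Z|^2)}}{Z}\le\frac{10}{S}\,D^{-1+2\beta/\ln2},
\end{align}
which improves the exponent $1/2$ for $\beta<(\ln2)/4\approx0.17$.

\subsection{A one-particle model}

For a particle in a quasiperiodic potential the gain is larger and holds at every fixed
temperature. Take $L=1$, so that $D=q$ is the number of sites of a ring, and consider the
Harper Hamiltonian
\begin{align}
H=W_{(1,0)}+W_{(-1,0)}+h\left(W_{(0,r)}+W_{(0,-r)}\right),
\end{align}
with $h$ real and $r$ an integer. The powers $H,\ldots,H^n$ contain only labels
$(j,j'r)$ with $|j|+|j'|\le n$, of which at most $2n^2$ are off-diagonal. With
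probability at least $0.98$, one vector therefore gives all moments up to order
$n=\lfloor\sqrt D/10\rfloor$ exactly. On that event the error for $A=e^{-zH}$ is at most
$2\sum_{j>n}(|z|\,\Vert H\Vert)^j/j!$. For fixed $h$ and fixed complex $z$ this is
${\cal O}(e^{-\sqrt D})$.

\section{Conclusions}\label{sec:conclusions}

If $D$ and $S$ are powers of the same prime, replacing independent random amplitudes by
a random quadratic phase removes of order $SD$ Pauli terms from the statistical error of
the trace. The variance is essentially never larger than before and the memory remains
linear in $D$. For a fixed prime and at fixed confidence, both the number of terms
removed and the factor $1/\sqrt{SD}$ that multiplies the remainder are optimal up to
constants, among all algorithms based on matrix-vector products.

The bounds give no gain for a matrix whose Pauli coefficients are all of similar size,
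and we have not proved a gain for spin models at low temperature. In that regime
Eq.~(\ref{eq:hybrid}) retains the guarantee of deflation. Our comparison concerns methods
that use $A$ through its action on vectors, and does not extend to series expansions that
use the explicit form of $H$. We have not determined the optimal dependence on the
confidence level. The constants in Section~\ref{sec:models} are crude, and the size of
the gain for systems of practical size remains to be measured.

\appendix

\section{Expectation values of Pauli strings}\label{app:expect}

Here we prove Eq.~(\ref{eq:xi}). We have $\zeta^2=\omega$ and
$\zeta^{2q}=\zeta^{q^2}=1$, both for $q=2$ and for odd $q$. Since $M$ is symmetric,
replacing $x$ by $x+qx'$ changes $x\cdot Mx$ by $2q\,x'\cdot Mx+q^2x'\cdot Mx'$.
Hence $\chi(x)=\zeta^{x\cdot Mx}$ is well defined on $V$, and
\begin{align}
\chi(x+u)=\chi(x)\,\chi(u)\,\omega^{x\cdot Mu}.
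\end{align}
It follows that
\begin{align}
\EXPECT{\psi_c|W_{(u,v)}\psi_c}
&=\frac1D\sum_{x\in V}\chi(x+u)^*\,\chi(x)\,\omega^{-(b+c)\cdot u}\,\omega^{v\cdot x}
\nonumber\\
&=\chi(u)^*\,\omega^{-(b+c)\cdot u}\,\frac1D\sum_{x\in V}\omega^{(v-Mu)\cdot x}.
\end{align}
The last average is one if $v=Mu$ in $V$ and zero otherwise. Likewise, the average of
$\omega^{-c\cdot u}$ over $c\in{\cal C}$ is one if $u$ belongs to
${\cal C}^\perp=\{u:c\cdot u=0\text{ for all }c\in{\cal C}\}$ and zero otherwise.
Therefore
\begin{align}\label{eq:xiexplicit}
\xi_{(u,v)}=
\begin{cases}
\chi(u)^*\,\omega^{-b\cdot u}&\text{if }v=Mu\text{ and }u\in{\cal C}^\perp,\\
0&\text{otherwise.}
\end{cases}
\end{align}
For $u=0$ this gives $\xi_{(0,v)}=\delta_{v,0}$.

Let $u\ne0$, say $u_j\ne0$. The linear map $M\mapsto Mu$ from the symmetric matrices over
${\mathbb Z}_q$ to $V$ is onto. To see this, take $M$ supported on the $j$th row and
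column. Then $(Mu)_l=M_{l,j}u_j$ can be prescribed for all $l\ne j$, after which
$(Mu)_j$ can be prescribed through $M_{j,j}$. Thus $Mu$ is uniform on $V$ and
$\PROB(v=Mu)=1/D$. Independently of $M$, the subspace ${\cal C}^\perp$ is uniform among
the subspaces with $D/S$ elements. By symmetry it contains $u$ with probability
$(D/S-1)/(D-1)$. The product of the two probabilities is $\kappa$. As $|\xi_\alpha|$ is
zero or one, $\PROB(\xi_\alpha\ne0)=E(|\xi_\alpha|^2)=\kappa$.

Finally, averaging Eq.~(\ref{eq:xiexplicit}) over $b$ gives $E(\xi_{(u,v)})=0$ for
$u\ne0$, and $E(\xi^{\phantom{*}}_{(u,v)}\xi^*_{(u',v')})=0$ for $u\ne u'$.
If $u=u'$ and $v\ne v'$, the conditions $v=Mu$ and $v'=Mu$ exclude each other and the
product vanishes identically.

\section{Upper bounds}\label{app:upper}

We start with the median. Let $\phi(y)=\PROB(|t-a_0|>y)$ for a single run. If at least
$m$ of the $2m-1$ runs lie within a distance $y$ of $a_0$, the real and imaginary parts
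of $\tilde t-a_0$ are both at most $y$ in absolute value. Consequently
\begin{align}\label{eq:amplify}
\PROB\left(|\tilde t-a_0|>\sqrt2\,y\right)\le\binom{2m-1}{m}\phi(y)^m\le[4\phi(y)]^m .
\end{align}
Equation~(\ref{eq:tail}) with $\delta=1/32$ gives $\phi(y)\le1/16$ for
$y=\sigma_{SD/32}\sqrt{32/SD}$, which proves Eq.~(\ref{eq:median}).
By Eq.~(\ref{eq:lp}) we have $4\phi(y)\le(y_1/y)^p$ with $y_1=(4/SD)^{1/p}N_p$.
For $mp\ge3$, integration of Eq.~(\ref{eq:amplify}) yields
\begin{align}
\tfrac12E\left(|\tilde t-a_0|^2\right)
\le y_1^2+\int_{y_1}^\infty2y\left(\frac{y_1}{y}\right)^{mp}dy
=\frac{mp}{mp-2}\,y_1^2\le3y_1^2,
\end{align}
which is Eq.~(\ref{eq:rms}).

For Eq.~(\ref{eq:hybrid}) we use the standard bound for the randomized range
finder~\cite{HMT}, in its complex form~\cite{TYUC}:

\medskip\noindent
{\sl If $\Omega$ is a $D\times2S$ matrix of independent standard complex Gaussian numbers
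and $Q$ is the orthogonal projector onto the range of $A\Omega$, then
$E(\Vert(1-Q)A\Vert_E^2)\le2\Vert A-A_S\Vert_E^2$.}

\medskip\noindent
Computing $Q$ and $\Tr QA$ takes at most $4S$ products. Put $F=(1-Q)A$. With $S$ further
products, using independent standard complex Gaussian vectors $g_j$, we compute
\begin{align}
G=\Tr QA+\frac1S\sum_{j=1}^S\EXPECT{g_j|Fg_j},\qquad
R^2=\frac1S\sum_{j=1}^S\Vert Fg_j\Vert^2 .
\end{align}
We define $Dt^*$ as the point nearest to $Dt$ in the closed disk with center $G$ and
radius $200R/\sqrt S$.

For given $Q$ we have $E(|G-\Tr A|^2)=\Vert F\Vert_E^2/S$. Hence
$|G-\Tr A|\le10\Vert F\Vert_E/\sqrt S$ except with probability $0.01$. Furthermore, $R^2$
is a linear combination of independent exponential variables of mean one, with
non-negative coefficients that add up to $\Vert F\Vert_E^2$. This implies
$E(e^{-\mu R^2})\le(1+\mu\Vert F\Vert_E^2)^{-1}$ for $\mu>0$. For $F\ne0$ we take
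$\mu=400/\Vert F\Vert_E^2$ and obtain
\begin{align}
\PROB(20R<\Vert F\Vert_E)\le e/401<0.01,
\end{align}
and for $F=0$ this probability is zero. The disk therefore contains $\Tr A$ with
probability at least $0.98$. In that case $|Dt^*-\Tr A|$ is at most the diameter of the
disk. It is also at most $|Dt-\Tr A|$, because projection onto a convex set does not
increase the distance to a point of that set.

Since $E(R^2)\le2\Vert A-A_S\Vert_E^2$, we have $R^2\le200\Vert A-A_S\Vert_E^2$ except
with probability $0.01$. By Eq.~(\ref{eq:tail}),
$|t-a_0|\le10\,\sigma_{SD/100}/\sqrt{SD}$ except with probability $0.02$. The exceptional
probabilities add up to $0.05$, and Eq.~(\ref{eq:hybrid}) follows.

\section{Lower bounds}\label{app:lower}

In both proofs the matrix is drawn at random. When we compute the distribution of the
answers we condition on the random numbers of the algorithm, so that each vector it
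chooses is a function of the previous answers.

\subsection{Proof of Eq.~(\ref{eq:lower})}

Gaussian Hermitian matrices are a standard tool for such bounds~\cite{JPWZ,WZZ}.
We place one on a subsystem. Write $K=d^2$ with $d=q^l$, $l\le L$, and let
$A=B\otimes1$, where the $d\times d$ matrix $B$ acts on the first $l$ sites. Then $A$ has
at most $K$ terms, and
\begin{align}
a_0=\frac{\Tr B}{d},\qquad N_2^2=\frac1d\sum_{x\ne x'}|B_{x,x'}|^2 .
\end{align}
One product with $A$ can be carried out by $D/d$ products with $B$. We may therefore
grant the algorithm $J=SD/d<d$ adaptive products with $B$. By linearity we may assume that
it uses exactly $J$ vectors and that they are orthonormal.

Take $B=\mu1+B_0$. Here $B_0$ is drawn from the Gaussian unitary ensemble (GUE), with
elements of variance one, and $\mu$ is an independent real Gaussian variable of mean zero
and variance $1/\nu$. Then $E(N_2^2)=d-1$.

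We claim that, given $\mu$ and the first $j$ answers, the compression of $B$ to the
orthogonal complement of the first $j$ vectors is $\mu1$ plus a GUE matrix. This holds for
$j=0$. Suppose that it holds for $j$. Since the GUE is unitarily invariant, we can take
the next vector as the first basis vector of the complement. The components of the answer
along the earlier vectors are already known, because $B$ is Hermitian. The new information
is the first column of the compression. It consists of a diagonal element, equal to $\mu$
plus a standard Gaussian variable, and of off-diagonal elements whose distribution does
not involve $\mu$. The remaining GUE block is independent of this column, which proves the
claim for $j+1$.

It follows that, given all the answers, $\mu$ is Gaussian with variance $1/(J+\nu)$.
The unobserved part of $\Tr B$ is $(d-J)\mu$ plus an independent Gaussian variable of
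variance $d-J$. Given the answers, $a_0$ is therefore Gaussian with variance
\begin{align}
v_\nu=\frac1{d^2}\left[\frac{(d-J)^2}{J+\nu}+d-J\right],\qquad
v_0=\frac1J-\frac1d=d\left(\frac1{SD}-\frac1K\right).
\end{align}
Its density is at most $(2\pi v_\nu)^{-1/2}$. For sufficiently small $\nu>0$, any output
$\hat t$ thus satisfies
\begin{align}
\PROB\left(|\hat t-a_0|\le\tfrac14\sqrt{v_0}\right)\le\sqrt{\frac{v_0}{8\pi v_\nu}}\le\frac15 .
\end{align}
By Markov's inequality $\PROB(N_2>4\sqrt d)\le1/16$. With probability at least
$4/5-1/16>2/3$ we have both $N_2\le4\sqrt d$ and $|\hat t-a_0|>\sqrt{v_0}/4$.
Hence there is a fixed matrix with $N_2\le4\sqrt d$ on which the algorithm errs by more
than $\sqrt{v_0}/4$ with probability greater than $2/3$. Repeating the argument with $B$
multiplied by $\varrho/(4\sqrt d)$ gives Eq.~(\ref{eq:lower}).

\subsection{Proof of Eq.~(\ref{eq:invariant})}

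Since $D/S\ge64$, there is an integer $w=D/2^l$ with
$\sqrt{D/S}/16<w\le\sqrt{D/S}/8$. With $\sigma^x_j$ the Pauli matrix of spin $j$, put
\begin{align}
A^{(0)}=\frac{1+\sigma_1^x}{2},\qquad
A^{(1)}=A^{(0)}+\frac{1-\sigma_1^x}{2}\prod_{j=2}^l\frac{1+\sigma_j^x}{2}.
\end{align}
These are real orthogonal projectors of rank $D/2$ and $D/2+w$. The term added to
$A^{(0)}$ consists of $2^l$ strings with coefficients $\pm2^{-l}$, so $N_1\le3/2$ for both
matrices. Their normalized traces differ by $w/D>1/(16\sqrt{SD})$. For a basis-independent
algorithm we may replace either matrix by a uniformly distributed projector $\Pi$ of the
same rank $r$.

Let ${\cal V}_j$ be the span of the first $j$ vectors and their images. Since
$\Pi^2=\Pi$, this space is invariant under $\Pi$ and the action of $\Pi$ on it is known.
We may therefore assume that the next vector $\psi$ is a unit vector orthogonal to
${\cal V}_j$. Suppose that $\dim{\cal V}_j=2j$ and that, given the answers so far, $\Pi$
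acts on ${\cal V}_j^\perp$ as a uniformly distributed projector of rank $r-j$. Then
\begin{align}
\Pi\psi=X_j\,\psi+\sqrt{X_j(1-X_j)}\;\varphi ,
\end{align}
where $X_j$ has the beta distribution with parameters $r-j$ and $D-r-j$. By invariance
under the unitary matrices that fix ${\cal V}_j$ and $\psi$, the unit vector $\varphi$ is
uniform in their orthogonal complement and independent of $X_j$. Almost surely
$0<X_j<1$, and $\Pi$ has rank one on the span of $\psi$ and $\varphi$. On
${\cal V}_{j+1}^\perp$ it is a projector of rank $r-j-1$ with a unitarily invariant
conditional distribution. This completes the induction.

The distribution of the output thus depends on $r$ only through the independent variables
$X_0,\ldots,X_{S-1}$. With $n=D/2-j$, the parameters of $X_j$ are $(n,n)$ for $A^{(0)}$
and $(n+w,n-w)$ for $A^{(1)}$. In the first case $\ln[X_j/(1-X_j)]$ has mean zero, so the
relative entropy of the first distribution with respect to the second is
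\begin{align}\label{eq:KL}
\ln\frac{\Gamma(n+w)\Gamma(n-w)}{\Gamma(n)^2}
=\sum_{j'=0}^{w-1}\ln\frac{n+j'}{n-w+j'}\le\frac{w^2}{n-w}.
\end{align}
For a real algorithm all parameters of the beta distributions are halved. Since
$(\ln\Gamma)''(z)\le2/z$ for $z\ge1$, the relative entropy is then at most
$(w/2)^2\cdot4/(n-w)$, which is the same bound.

We have $n-w\ge D/4$, so the total relative entropy is at most $4Sw^2/D\le1/16$.
By Pinsker's inequality the two distributions of the output differ by at most
$\sqrt{1/32}<1/5$ in total variation. The closed disks of radius $1/(32\sqrt{SD})$ around
the two normalized traces are disjoint. The probabilities that the output lies in the
correct disk therefore add up to less than $6/5$. One of them is less than $3/5$, which
proves Eq.~(\ref{eq:invariant}).

\begin{thebibliography}{99}
\bibitem{Alben} R. Alben, M. Blume, H. Krakauer, and L. Schwartz,
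Phys. Rev. B {\bf 12}, 4090 (1975).
\bibitem{Girard} D. Girard, Numer. Math. {\bf 56}, 1 (1989).
\bibitem{Hutchinson} M. F. Hutchinson, Commun. Stat. Simul. Comput. {\bf 18}, 1059 (1989).
\bibitem{HD} A. Hams and H. De Raedt, {\it Fast algorithm for finding the eigenvalue
distribution of very large matrices}, Phys. Rev. E {\bf 62}, 4365 (2000).
\bibitem{IE} T. Iitaka and T. Ebisuzaki, Phys. Rev. E {\bf 69}, 057701 (2004).
\bibitem{WWZ} K. Wimmer, Y. Wu, and P. Zhang, {\it Optimal query complexity for estimating
the trace of a matrix}, arXiv:1405.7112.
\bibitem{AT} H. Avron and S. Toledo, J. ACM {\bf 58}, 8 (2011).
\bibitem{CK} A. Cortinovis and D. Kressner, Found. Comput. Math. {\bf 22}, 875 (2022).
\bibitem{Hutchpp} R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff,
{\it Hutch++: Optimal stochastic trace estimation}, arXiv:2010.09649.
\bibitem{PCK} D. Persson, A. Cortinovis, and D. Kressner,
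SIAM J. Matrix Anal. Appl. {\bf 43}, 1162 (2022).
\bibitem{XTrace} E. N. Epperly, J. A. Tropp, and R. J. Webber,
SIAM J. Matrix Anal. Appl. {\bf 45}, 1 (2024).
\bibitem{JPWZ} S. Jiang, H. Pham, D. P. Woodruff, and Q. Zhang,
{\it Optimal sketching for trace estimation}, arXiv:2111.00664.
\bibitem{WZZ} D. P. Woodruff, F. Zhang, and Q. Zhang,
{\it Optimal query complexities for dynamic trace estimation}, arXiv:2209.15219.
\bibitem{EKN} E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa, {\it Randomized algorithms
in numerical linear algebra for scientific computing}, arXiv:2610.38157.
\bibitem{BKS} C. Bekas, E. Kokiopoulou, and Y. Saad, Appl. Numer. Math. {\bf 57}, 1214 (2007).
\bibitem{SLO} A. Stathopoulos, J. Laeuchli, and K. Orginos,
SIAM J. Sci. Comput. {\bf 35}, S299 (2013).
\bibitem{FORF} J. K. Fitzsimons, M. A. Osborne, S. J. Roberts, and J. F. Fitzsimons,
{\it Improved stochastic trace estimation using mutually unbiased bases}, arXiv:1608.00117.
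\bibitem{BBCCGH} S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, and M. Howard,
Quantum {\bf 3}, 181 (2019).
\bibitem{BCGW} S. Bravyi, A. Chowdhury, D. Gosset, and P. Wocjan,
{\it On the complexity of quantum partition functions}, arXiv:2110.15466.
\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton,
Theor. Comput. Sci. {\bf 312}, 3 (2004).
\bibitem{PO} Z. Pan and A. B. Owen, Math. Comp. {\bf 92}, 805 (2023).
\bibitem{GL} T. Goda and P. L'Ecuyer, SIAM J. Sci. Comput. {\bf 44}, A2765 (2022).
\bibitem{HYF} R. Harper, W. Yu, and S. T. Flammia, PRX Quantum {\bf 2}, 010322 (2021).
\bibitem{PRT} G. E. Pfander, H. Rauhut, and J. Tanner,
IEEE Trans. Signal Process. {\bf 56}, 5376 (2008).
\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut,
Commun. Pure Appl. Math. {\bf 67}, 1877 (2014).
\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane,
Phys. Rev. Lett. {\bf 78}, 405 (1997).
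\bibitem{HMT} N. Halko, P. G. Martinsson, and J. A. Tropp, SIAM Rev. {\bf 53}, 217 (2011).
\bibitem{TYUC} J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher,
SIAM J. Matrix Anal. Appl. {\bf 38}, 1454 (2017).
\end{thebibliography}

\end{document}
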